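# The Time Complexity of Gray-Box Feedback Optimization for Dynamical Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gray-box feedback optimization combines an approximate steady-state sensitivity with probing of the plant. Its guarantees treat the plant as a static map. We determine how long the task takes when the plant has dynamics. The plant has $p$ inputs, fading memory with time constant $\tau$, unknown order, and noise-free outputs. The goal is an $\epsilon$-stationary point of an $L$-smooth nonconvex objective with initial gap $\Delta$.

If the sensitivity error is at most $\epsilon/8$, then $O(L\Delta/\epsilon^2+\tau\epsilon^{-1}\ln(1/\epsilon))$ time steps suffice. If the error may be a large constant multiple of $\epsilon$, the minimax time over all randomized controllers is $\Theta(p\tau(L\Delta/\epsilon^2)\ln(e\Gamma))$, and a controller that ignores the model attains it. Here $\Gamma$ compares the curvature allowed in the transients with $L$. The characterization requires that curvature bound to be at least $L$, $\epsilon$ to be small, and $p$ to be at least of order $\ln(\tau/\epsilon)$, with the other constants fixed.

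The lower bound rests on a conservation law: under a Gaussian prior on stable linear plants, every nonzero input signal, adaptive or not, yields exactly $1/\tau$ nats per step about the steady-state sensitivity. For linear plants, it follows that one-at-a-time step tests are asymptotically optimal, including the leading constant, whenever the model error is large compared with $\epsilon$.

## I. Introduction

A feedback optimization controller steers a running plant toward an efficient steady state. It needs the steady-state sensitivity, which must come from a model or from experiments on the plant. Experiments are slow for two reasons: there are many inputs to try, and each response takes time to settle. This article asks whether these costs must multiply, and how much of them an approximate model removes.

### A. Related Work

He, Bolognani, Muehlebach, and Dörfler [1] blend a model-based gradient with the model-free estimate of [2]. For a static plant and bounded sensitivity errors, they bound the average squared gradient by $O(p/T^{1/3})$ after $T$ steps. They leave dynamics to a Lyapunov argument, and list the interplay with online identification and other forms of model information as future directions. Recent methods for static objectives also exploit directional hints [3] and partially known gradients [4].

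For dynamical plants, the usual guarantees are sufficient conditions based on time-scale separation [5], [6] or on waiting between measurements [7]. Several techniques use transient data instead of waiting, including multi-frequency dither [8], recursive sensitivity estimation [9], and identification of a dynamic model [10]. These works do not bound the speed of an arbitrary controller.

The closest lower bounds concern static oracles. Let $N=L\Delta/\epsilon^2$. Finding an $\epsilon$-stationary point takes $\Omega(N)$ gradient queries [11], even in dimension seven [12]. With exact function values, it takes $\Omega(pN)$ queries when $p\gtrsim N\ln N$ [13], [14]. These results involve neither a sensitivity model nor a settling time. In system identification, limits are known for worst-case recovery of an impulse response [15], for noise-free experiments with a bound on the order [16], and for noisy parametric models [17]. We know of no earlier exact law for the information about the steady-state gain alone.

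### B. Motivation

It is not obvious that a controller must wait separately for each input. Consider a linear plant whose impulse response vanishes after $\tau$ steps. Drive input $i$ with the signal $z_i^k$, where the $z_i$ are distinct and close to one. After $\tau+p$ steps, a Vandermonde system gives all $p$ steady-state gains to any desired accuracy. One might hope for a similar saving on every stable plant, especially with exact measurements and a good initial model.

We show that this saving is impossible in the worst case once the memory decays exponentially and the order is unknown.

### C. Contributions

- **A conservation law.** For a Gaussian prior on stable linear plants, the determinant of the posterior covariance of the sensitivity shrinks at a rate that does not depend on the input (Theorem 2). Probing only decides how the information is divided among directions.
- **The minimax time for nonlinear plants.** Suppose that the sensitivity error may be a large constant multiple of $\epsilon$. Then the dimension, the time constant, the iteration count, and a logarithm for the transients all multiply (Theorems 1 and 3). The bounds match up to universal constants under the conditions of Corollary 1, which include a logarithmic lower bound on $p$.
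- **The value of a model.** If the error is at most $\epsilon/8$, the leading term of the time as $\epsilon\to0$ involves neither $p$ nor $\tau$ (Theorem 1). In the regime of Corollary 1, the model saves at most a constant factor. For linear plants in any dimension, a steady-state model whose error is large compared with $\epsilon$ does not even change the leading constant (Theorem 4).

Section II formulates the problem, and Section III presents two controllers. Section IV gives the upper and lower bounds. Section V treats linear plants, and Section VI concludes. The proofs are in the appendix.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

We use Euclidean and operator norms, and $c,C$ denote positive universal constants. The plant is
$$
y_k=\mathcal G(u_k,u_{k-1},\ldots)\in\mathbb R^q,\qquad u_k\in\mathbb R^p,
$$
with $u_k=0$ for $k<0$. A constant unknown disturbance is absorbed into $\mathcal G$. Let $\tau\ge1$ and $\rho=e^{-1/\tau}$. The first assumption is a smooth version of fading memory [18].

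**Assumption 1.** For bounded histories $\mathbf u=(\mathbf u_0,\mathbf u_1,\ldots)$, the derivative of $\mathcal G$ at $\mathbf u$ in the direction $\mathbf v$ is $\sum_tG_t(\mathbf u)^\top\mathbf v_t$, where
$$
\|G_t(\mathbf u)\|\le M(1-\rho)\rho^t,\qquad
\|G_t(\mathbf u)-G_t(\mathbf u')\|\le\Lambda(1-\rho)\rho^t\sup_j\|\mathbf u_j-\mathbf u'_j\|.
$$

State-space plants with bounded, Lipschitz derivatives that contract at a rate below $\rho$ satisfy this assumption. The steady-state map is $h(u)=\mathcal G(u,u,\ldots)$. Its sensitivity $H(u)=\sum_tG_t(u,u,\ldots)\in\mathbb R^{p\times q}$ is bounded by $M$ and is $\Lambda$-Lipschitz.

**Assumption 2.** The cost $\Phi(u,y)$ is known and continuously differentiable, $\|\nabla_y\Phi\|\le1$, and $\nabla\Phi$ is $L_\Phi$-Lipschitz in $y$. The objective $\tilde\Phi(u)=\Phi(u,h(u))$ is $L$-smooth, and $\tilde\Phi(0)-\inf\tilde\Phi\le\Delta$.

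The bound on $\nabla_y\Phi$ only fixes the units of $y$. The next assumption is the bounded-error case of [1].

**Assumption 3.** After applying $u_k$, the controller receives $y_k$ and a matrix $\hat H_k$ with $\|\hat H_k-H(u_k)\|\le\bar\epsilon$.

A controller knows all the constants. It chooses each input as a measurable function of past observations and a random seed. Its memory, computation, and input amplitude are unrestricted. After $T$ steps it returns a point $\hat u$.

The *minimax time* $T^*$ is the least $T$ for which some controller achieves $\|\nabla\tilde\Phi(\hat u)\|\le\epsilon$ with probability at least $1/2$ on every problem satisfying Assumptions 1–3.

Set $L_y=L_\Phi(1+M)$ and
$$
N=\frac{L\Delta}{\epsilon^2},\qquad
\Gamma=\min\Big\{\frac\Lambda L,\frac M\epsilon\Big\},\qquad
\chi=\ln\Big(eN\frac M\epsilon\frac\Lambda L\Big(1+\frac{L_y\epsilon}L\Big)\Big).
$$
In Sections III and IV we assume $N\ge1$, $M\ge\epsilon$, and $\Lambda\ge L$. The last condition allows the plant to be as curved as the objective.

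### B. Preliminaries on Gaussian Measurements

We use two standard facts.

**Lemma 1.** Let $Z$ be a finite-dimensional Gaussian vector.

(a) Suppose that linear functionals of $Z$ are chosen sequentially, using their earlier values and an independent seed. Given the seed and the values, $Z$ is Gaussian. Its covariance is the same as if the realized functionals had been fixed in advance.

(b) Suppose that the covariance of $Z$ has $m\ge1$ eigenvalues of size at least $s^2$. For every $x$ and every $\lambda\in(0,1)$,
$$
\Pr(\|Z-x\|^2\le\lambda ms^2)\le(\lambda e^{1-\lambda})^{m/2}.
$$

Part (a) follows by induction, because each functional is fixed given the past. For (b), project onto the $m$ eigenvectors, apply Anderson's inequality [19], and use the Chernoff bound for a chi-squared variable.

## III. Design of the Controllers

### A. Descent Iteration

Both controllers maintain a candidate $w_n$, with $w_0=0$, and estimates $\hat y_n$ of $h(w_n)$ and $\tilde H_n$ of $H(w_n)$. They compute
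$$
\hat g_n=\nabla_u\Phi(w_n,\hat y_n)+\tilde H_n\nabla_y\Phi(w_n,\hat y_n).
$$
If $\|\hat g_n\|\le3\epsilon/4$, they return $w_n$. Otherwise, they set
$$
w_{n+1}=w_n-s\,\hat g_n/\|\hat g_n\|,\qquad s=\epsilon/(2L).\tag{1}
$$
Let $R=18Ns$, and let $W_{\rm h}$ be the least positive integer with $L_yMR\rho^{W_{\rm h}}\le\epsilon/16$.

### B. Accurate Sensitivities: The Predictive Controller

This controller applies $w_n$ and uses the reported sensitivity as $\tilde H_n$. It starts from $\hat y_0=y_0$ and predicts the steady-state output by
$$
\hat y_n=\hat y_{n-1}+\tilde H_{n-1}^\top(w_n-w_{n-1}).
$$
Let $m=1+\lfloor L^2/(4L_y\Lambda\epsilon)\rfloor$, with $m=\infty$ if $L_y=0$. When $n$ is a positive multiple of $m$, the controller holds $w_n$ for $W_{\rm h}$ steps and resets $\hat y_n$ to the last output. All other iterations take one time step.

### C. Inaccurate Sensitivities: The Sweeping Controller

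This controller ignores the model. Put
$$
\bar J=\lfloor\log_2(8N)\rfloor,\qquad \delta=\frac{\epsilon}{16(2\bar J+3)\Lambda\sqrt p}.
$$
Increase $W_{\rm h}$, if necessary, to the least value that also satisfies $MR\rho^{W_{\rm h}}\le\delta\epsilon/(64(2\bar J+3)\sqrt p)$.

A *sweep* at $w$ with dwell time $W$ first holds $w$ for $W_{\rm h}$ steps and records the last output $y^\circ$. For $i=1,\ldots,p$, it then applies $w+\delta e_i$ for $W$ steps and records the last output $y^i$. It returns the matrix $D_W(w)$ with rows $(y^i-y^\circ)^\top/\delta$. We take $\hat y_n=y^\circ$ from any sweep at $w_n$. The dwell times are
$$
W_*=\lceil\tau\ln(64M/\epsilon)\rceil,\qquad
W_j=\lceil\tau\ln(64\cdot4^j\Lambda/L)\rceil,\quad 0\le j\le\bar J.
$$

If $M/\epsilon\le\Lambda/L$, set $\tilde H_n=D_{W_*}(w_n)$ at every iteration.

Otherwise, set $\tilde H_0=D_{W_*}(w_0)$. At each iteration $n\ge0$, run a sweep with dwell time $W_j$ for every $j\le\bar J$ such that $2^j$ divides $n$. For $n\ge1$, take the largest such $j$ and set
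$$
\tilde H_n=\tilde H_{n-2^j}+D_{W_j}(w_n)-D_{W_j}(w_{n-2^j}).\tag{2}
$$
The unsettled transients of two nearby sweeps almost cancel in (2), so long sweeps are needed only rarely. The dyadic schedule is borrowed from tree-based variance reduction [20].

## IV. Performance Analysis and Comparison

### A. Performance Certificates

**Theorem 1.** Let Assumptions 1–3 hold.

(a) If $\bar\epsilon\le\epsilon/8$, the predictive controller returns an $\epsilon$-stationary point within
$$
9N+C\tau\chi\,\frac{L_y\Lambda\Delta}{L\epsilon}
$$
time steps.

(b) For every $\bar\epsilon$, the sweeping controller returns an $\epsilon$-stationary point within
$$
C\tau\big[N\big(p\ln(e\Gamma)+\chi\big)+p\ln(eM/\epsilon)\big]
$$
time steps.

### B. A Conservation Law for Sensitivity Learning

Fix $\varrho\in(0,1)$, and let $\xi_0,\xi_1,\ldots$ be independent $\mathcal N(0,I_p)$ vectors. Consider the single-output plant
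$$
y_k=\sum_{t=0}^kg_t^\top u_{k-t},\qquad g_t=\sqrt{1-\varrho^2}\,\varrho^t\xi_t.\tag{3}
$$
This is a standard prior for impulse responses [21]. The sensitivity $H=\sum_tg_t$ has law $\mathcal N(0,I_p)$.

**Theorem 2 (conservation law).** Let any controller drive (3) for $T$ steps. Let $T'$ be the number of these steps from the first nonzero input onward. Given the seed and the outputs, $H$ is Gaussian with a covariance $P\preceq I_p$ that satisfies
$$
\det P=\varrho^{2T'}.\tag{4}
$$

For $\varrho=e^{-1/\tau}$, the differential entropy of $H$ therefore falls by exactly $1/\tau$ per step. The amplitude, spectrum, and adaptivity of the input do not matter. The algebra behind (4) is that of the characteristic function of a contraction [22], applied to the space of measured functionals. Appendix B gives a direct proof.

A steady-state model makes the sum of the impulse response well known while leaving its shape uncertain. The next lemma adapts (4) to this situation and to Assumption 1.

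**Lemma 2.** Let $d\ge1$, $\kappa>1$, and $\theta\in(0,1]$. There is a Gaussian impulse response $(\phi_t)_{t\ge0}$ in $\mathbb R^d$, with sum $v\sim\mathcal N(0,I_d/d)$, that has the following properties.

(a) With probability at least $1-e^{-3d}$, we have $\|v\|\le4$ and $\|\phi_t\|\le40\kappa\theta^{-1/2}(1-\rho)\rho^t$ for all $t$.

(b) Drive the filter adaptively from rest. After $T'$ outputs, counted from the first nonzero input, $v$ is conditionally Gaussian. Its covariance has at least
$$
d-\frac{(1+\theta)T'}{\tau\ln\kappa}
$$
eigenvalues of size at least $1/(2d)$.

### C. The Lower Bound for Nonlinear Plants

**Theorem 3.** There are universal constants $c,C>0$ such that, if
$$
\Lambda\ge L,\quad N\ge C,\quad M\ge C\epsilon\ln N,\quad
\bar\epsilon\ge C\epsilon,\quad p\ge C\ln\big(N\tau\ln(e\Gamma)\big),
$$
then
$$
T^*\ge c\,p\,\tau\,N\ln(e\Gamma).
$$
The bound holds with one output and a linear cost. If $\bar\epsilon\ge C\epsilon\ln N$, it also holds when $\hat H_k$ equals any prescribed constant vector of norm at most $M/2$.

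The hard plant has order $N$ stages. Each stage hides the direction to the next one as the steady-state gain of a filter from Lemma 2. That filter receives a nonzero input only after the controller has reached the stage, so the stages cannot be learned in parallel.

**Corollary 1.** For a sufficiently large universal $C$, suppose that
$$
\Lambda\ge L,\quad \bar\epsilon\ge C\epsilon,\quad M\ge C\epsilon\ln N,\quad
N\ge C\ln(eM/\epsilon),\quad p\ge C(\chi+\ln\tau).
$$
Then
$$
T^*=\Theta\Big(p\,\tau\,\frac{L\Delta}{\epsilon^2}\,\ln(e\Gamma)\Big).
$$

This follows from Theorems 1(b) and 3, since $\chi\ge\ln(N\ln(e\Gamma))$. With $L,\Lambda,M,L_\Phi,\Delta,\bar\epsilon$ fixed, $\Lambda\ge L$, and $\bar\epsilon>0$, the conditions hold when $\epsilon$ is small and $p\gtrsim\ln(\tau/\epsilon)$.

### D. Comparison

Table I shows the dependence on $p$, $\tau$, and $\epsilon$. Its first two rows restate bounds of [1] as the time at which the average squared gradient reaches $\epsilon^2$.

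**Table I. Time to reach accuracy $\epsilon$, with the other constants fixed**

| Result | Plant | Sensitivity error | Time |
|---|---|---|---|
| Gray-box controller [1] | static | bounded | $O(p^3/\epsilon^6)$ |
| Model-free controller [1] | static | model unused | $O(p^3/\epsilon^3)$ |
| Theorem 1(a) | dynamic | $\bar\epsilon\le\epsilon/8$ | $O(\epsilon^{-2}+\tau\epsilon^{-1}\ln(1/\epsilon))$ |
| Corollary 1, under its conditions | dynamic | $\bar\epsilon\ge C\epsilon$ | $\Theta(p\tau/\epsilon^2)$ |

For small $\epsilon$, a constant-factor change in the model error thus changes the minimax time by a factor of at least order $p\tau$. Theorem 3 covers every rule for blending gradients, every dither signal, and every online estimator. It also holds under independent measurement noise, which a controller could add by itself.

**Remark 1.** For a fixed horizon, the tails of the hard filters can be replaced by geometric tails with the same sums, without changing any observed output. The hard plants can therefore have finite order, but this order grows with the horizon. The theorem does not cover plants known to have low order. Its constants are not optimized and are far from practical values.

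## V. Linear Plants: The Exact Leading Constant

Fix $\hat H\in\mathbb R^p$ with $\|\hat H\|\le M/2$. Consider the single-output plants
$$
y_k=y_{\rm off}+\sum_{t\ge0}G_t^\top u_{k-t},\qquad
\|G_t\|\le M(1-\rho)\rho^t,\qquad \|H-\hat H\|\le\bar\epsilon,
$$
where $H=\sum_tG_t$ and $y_{\rm off}$ is unknown. Take $\Phi(u,y)=\frac12\|u\|^2+y$. Since $\nabla\tilde\Phi(u)=u+H$, optimizing this plant is equivalent to learning its sensitivity. Let $T^*_{\rm lin}$ be the minimax time for this class.

**Theorem 4.** Let $p\ge1$, $\tau\ge1$, $\epsilon\le M$, $\theta\in(0,1)$, and $\bar\epsilon\ge32\epsilon/\sqrt\theta$. Then
$$
\frac{1-\theta}{1+\theta}\,p\tau\ln\frac{\theta M}{640\epsilon}
\le T^*_{\rm lin}\le1+p\Big\lceil\tau\ln\frac{2M}\epsilon\Big\rceil.
$$
Consequently, as $M/\epsilon\to\infty$ and $\bar\epsilon/\epsilon\to\infty$,
$$
T^*_{\rm lin}=(1+o(1))\,p\tau\ln(M/\epsilon),
$$
uniformly in $p$ and $\tau$. One-at-a-time step tests attain the upper bound.

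To leading order, substantially improving a steady-state model takes as long as learning the sensitivity to the same accuracy with no model.

A model of the transients behaves differently. Suppose that each $G_t$ is known to within $\bar\epsilon(1-\rho)\rho^t$. Subtracting the nominal response replaces $M$ by $\bar\epsilon$, and the time becomes $(1+o(1))p\tau\ln(\bar\epsilon/\epsilon)$. A transient model therefore saves the time needed to reach its own accuracy.

## VI. Conclusion

For plants of unknown order with exponentially fading memory, we determined the minimax time of gray-box feedback optimization up to universal constants, under the conditions of Corollary 1. A sensitivity that is accurate at the target level removes both the dimension and the settling time from the leading term. A sensitivity that is less accurate by a large enough constant factor removes neither.

We have not settled the nonlinear problem in fixed dimension as $\epsilon\to0$, the case $\Lambda<L$, or the transition between $\bar\epsilon=\epsilon/8$ and $\bar\epsilon=C\epsilon$. The upper bounds use exact measurements, and matching bounds under noise remain open.

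## Appendix

### A. Proof of Theorem 1

*Descent.* Assumption 2 gives
$$
\|\hat g_n-\nabla\tilde\Phi(w_n)\|\le\|\tilde H_n-H(w_n)\|+L_y\|\hat y_n-h(w_n)\|.\tag{5}
$$
Suppose that each term on the right is at most $\epsilon/8$. A returned point is then $\epsilon$-stationary. Each step (1) decreases $\tilde\Phi$ by more than $s\epsilon/2-Ls^2/2=\epsilon^2/(8L)$, so fewer than $8N$ steps are taken.

We verify the two error bounds by induction on $n$. In doing so, we may assume $n<8N$. Since $\delta\le s$, any two inputs applied so far are within distance $R$. By Assumption 1, replacing all inputs older than $W_{\rm h}$ steps by $w_n$ changes the output by at most $MR\rho^{W_{\rm h}}$. Thus a hold gives $L_y\|\hat y_n-h(w_n)\|\le\epsilon/16$.

*Part (a).* The first term of (5) is at most $\bar\epsilon\le\epsilon/8$. The initial output is exactly $h(0)$. Each prediction adds at most
$$
\bar\epsilon s+\Lambda s^2/2\le\Lambda\epsilon^2/(4L^2)
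$$
to the output error. At most $m-1$ predictions occur between resets, so they add at most $\epsilon/16$ to the second term of (5). There are at most $8N/m\le32L_y\Lambda\Delta/(L\epsilon)$ holds, each of length $O(\tau\chi)$. This proves (a).

*Part (b).* For a dwell time $W$, let
$$
\bar G_j(w)=\sum_{t=jW}^{(j+1)W-1}G_t(w,w,\ldots).
$$
Let $S$ be the shift matrix with $S^\top e_i=e_{i-1}$ and $S^\top e_1=0$.

Consider the reading $y^i$. Replace the inputs preceding the hold by $w$, and expand $\mathcal G$ at the constant history $w$. The linear term is $\delta\sum_{j<i}\bar G_j^\top e_{i-j}$, and the remainder is at most $\Lambda\delta^2/2$. Hence
$$
D_W(w)=H(w)+E_W(w)+\mathcal R,\qquad E_W(w)=\sum_{j\ge1}(S^j-I)\bar G_j(w),\tag{6}
$$
where
$$
\|\mathcal R\|\le\sqrt p\Big(\frac{\Lambda\delta}2+\frac{2MR\rho^{W_{\rm h}}}\delta\Big)\le\frac{\epsilon}{16(2\bar J+3)}.
$$
By Assumption 1, $\|E_W\|\le2M\rho^W$, and $E_W$ is $2\Lambda\rho^W$-Lipschitz. In particular, $\|E_{W_*}\|\le\epsilon/32$. This proves the required accuracy when $M/\epsilon\le\Lambda/L$.

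Otherwise, unroll (2) down to $n=0$. Each level $j$ occurs at most once, and at most $2\bar J+3$ sweeps are involved. Therefore,
$$
\|\tilde H_n-H(w_n)\|\le\frac\epsilon{32}+\sum_j2\Lambda\rho^{W_j}2^js+\frac\epsilon{16}\le\frac\epsilon8.
$$

A sweep takes $W_{\rm h}+pW$ steps, and $W_{\rm h}=O(\tau(\chi+\ln p))$. In the first case, there are at most $9N$ sweeps, and $W_*=O(\tau\ln(e\Gamma))$. In the second case, there is one sweep with dwell time $W_*$. There are also at most $16N/2^j$ sweeps with dwell time $W_j=O(\tau(j+\ln(e\Gamma)))$. Summing proves (b). ∎

### B. Proof of Theorem 2

By Lemma 1(a), applied to $(\xi_0,\ldots,\xi_{T-1},H)$, we may treat the inputs as fixed. Work in $\ell^2(\mathbb N;\mathbb R^p)$.

Up to a constant factor, $y_k$ is the Gaussian functional $\langle a^k,\xi\rangle$, where $a^k=(\varrho^tu_{k-t})_{t\ge0}$. Let $\mathcal S$ be the span of $a^0,\ldots,a^{T-1}$. The nonzero $a^k$ have their last nonzero entries at distinct positions, so $\dim\mathcal S=T'$.

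The backward shift $(a_0,a_1,\ldots)\mapsto(a_1,a_2,\ldots)$ sends $a^k$ to $\varrho a^{k-1}$. It therefore restricts to a nilpotent operator $A$ on $\mathcal S$. Define $F:\mathcal S\to\mathbb R^p$ by $Fa=a_0$. Since $\|a\|^2=\|Aa\|^2+\|Fa\|^2$,
$$
A^*A+F^*F=I.\tag{7}
$$

Define the isometry $Ex=\sqrt{1-\varrho^2}\,(\varrho^tx)_{t\ge0}$, so that $H=E^*\xi$. Gaussian conditioning gives
$$
x^\top Px=\operatorname{dist}(Ex,\mathcal S)^2.\tag{8}
$$
Thus $P=I-YY^*$, where
$$
Y=E^*|_{\mathcal S}=\sqrt{1-\varrho^2}\,F(I-\varrho A)^{-1}.
$$
Using (7), we obtain
$$
\begin{aligned}
(I-\varrho A)^*(I-Y^*Y)(I-\varrho A)
&=(I-\varrho A)^*(I-\varrho A)-(1-\varrho^2)(I-A^*A)\\
&=(\varrho I-A)^*(\varrho I-A).
\end{aligned}
$$
Nilpotence gives $\det(I-\varrho A)=1$ and $\det(\varrho I-A)=\varrho^{T'}$. Hence $\det P=\det(I-Y^*Y)=\varrho^{2T'}$. ∎

### C. Proof of Lemma 2

Use the notation of Appendix B in dimension $d$, with $\varrho=\rho^{1+\theta}$. Set
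$$
Z=E^*\xi,\qquad \tilde\xi=\xi-(1-1/\kappa)EZ,\qquad
\phi_t=\frac\kappa{\sqrt d}(1-\varrho)\varrho^t\sqrt{1-\varrho^2}\sum_{j\le t}\tilde\xi_j.
$$
Then $v=\kappa E^*\tilde\xi/\sqrt d=Z/\sqrt d$.

*Part (a).* Let $m=\lceil\tau/\theta\rceil\le2\tau/\theta$. Lévy's maximal inequality and Gaussian concentration give, for $j\ge0$,
$$
\Pr\Big(\max_{t<(j+1)m}\Big\|\sum_{l\le t}\xi_l\Big\|>4(j+1)\sqrt{md}\Big)\le2e^{-9(j+1)d/2}.
$$
Also, $\Pr(\|Z\|>4\sqrt d)\le e^{-9d/2}$. These probabilities sum to at most $e^{-3d}$.

Exclude these events. We have $1-\varrho^2\le4/\tau$, and $\rho^{\theta t}\le e^{-j}$ for $jm\le t<(j+1)m$. Therefore,
$$
\rho^{\theta t}\sqrt{\frac{1-\varrho^2}d}\,\Big\|\sum_{l\le t}\tilde\xi_l\Big\|
\le\frac{8\sqrt2\,(j+1)e^{-j}}{\sqrt\theta}+\frac{2\|Z\|}{\sqrt d}\le\frac{20}{\sqrt\theta}.
$$
Now use $1-\varrho\le2(1-\rho)$.

*Part (b).* The filter $\phi$ is (3), with $\tilde\xi$ in place of $\xi$, followed by a known invertible first-order filter. Its outputs therefore measure $\tilde\xi$ on the same space $\mathcal S$. For $a\in\ell^2$,
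$$
\operatorname{Var}\langle a,\tilde\xi\rangle=\|a\|^2-(1-\kappa^{-2})\|E^*a\|^2
=\min_{x'}\Big\{\|a-Ex'\|^2+\frac{\|x'\|^2}{\kappa^2-1}\Big\}.
$$
Minimize over $a\in Ex-\mathcal S$ and use (8). The conditional variance of $x^\top E^*\tilde\xi$ is
$$
\min_{x'}\Big\{(x-x')^\top P(x-x')+\frac{\|x'\|^2}{\kappa^2-1}\Big\}
=x^\top\big(P^{-1}+(\kappa^2-1)I\big)^{-1}x.
$$
Each eigenvalue of $P$ that is at least $\kappa^{-2}$ thus gives an eigenvalue of the conditional covariance of $v$ that is at least $1/(2d)$. By (4) and $P\preceq I$, at most $(1+\theta)T'/(\tau\ln\kappa)$ eigenvalues of $P$ lie below $\kappa^{-2}$. ∎

### D. The Hard Steady-State Map

The construction uses a clock coordinate and nested hidden platforms, an idea found in [12], which builds on [23]. Hiding one direction per stage follows [11], [13]. Here we need each new direction to enter linearly until it is found, so that it can be replaced by a filter. We also need a small Lipschitz constant.

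**Lemma 3.** There are universal constants $Q,c_1,C_1$ with the following property. Let $n=Q^J$ with $J\ge1$, and let $v_2,\ldots,v_n\in\mathbb R^d$. There are sets $\mathcal B_1,\ldots,\mathcal B_n\subset\mathbb R^{1+d}\setminus\{0\}$ and smooth functions
$$
f=f_0+\sum_{i=2}^n\langle v_i,\psi_i\rangle,\qquad f_0=f_{\rm bg}+\sum_{i=1}^nV_i^0,
$$
such that:

(i) The function $f_{\rm bg}$ does not depend on the vectors. The objects $\mathcal B_i$, $V_i^0$, and $\psi_{i+1}$ depend only on $v_2,\ldots,v_i$. Both $V_i^0$ and $\psi_{i+1}$ vanish with their derivatives outside $\mathcal B_i$.

(ii) For $i\ge2$ and fixed $u,v_2,\ldots,v_{i-1}$, the vectors $v_i$ for which $u\in\mathcal B_i$ lie in a ball of radius $1/4$.

If all $\|v_i\|\le2$, then also:

(iii) We have $f(0)-\inf f\le7n$, $\|\nabla f_0\|\le C_1J$, and $\|\nabla^2f_0\|\le C_1$. For any vectors $\eta_i$ of norm at most one, the gradient and Hessian of $\sum_i\langle\eta_i,\psi_i\rangle$ have norm at most $C_1$.

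(iv) We have $\|\nabla f\|\ge c_1$ outside $\mathcal B_n$.

*Proof.* Write $u=(z,x)\in\mathbb R\times\mathbb R^d$. Fix a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\sigma[I](z)$ be its affine rescaling to an interval $I$. To *ramp over $I$* means to interpolate between two constants using $\sigma[I]$.

**Step 1: Schedule.** Take $Q=2^{15}$. Let $Q^{j(i)}$ be the largest power of $Q$ dividing $i$, and put $i^+=i+Q^{j(i)}$. For $i<n$, we have $i^+\le n$. Define
$$
b_m=Q^m\big(2^{-m}+1/(J+1)\big),\qquad -1\le m\le J,
$$
so that $b_{m+1}\ge Qb_m/2$. Define the intervals
$$
I_i^l=i+\tfrac1{16}[l-1,l],\qquad
I^{\rm d}_{i,m}=i+Q^m[\tfrac14,\tfrac12],\qquad
I^{\rm a}_{i,m}=i+Q^m[\tfrac12,\tfrac34].
$$

The *amplitude* $a_i(z)$ starts at zero and is constant except for these ramps:

- Over $I_i^1$, it ramps to $b_{-1}$.
- Over $I^{\rm a}_{i,m}$, it ramps to $100b_m$ for $0\le m<j(i)$, and to $b_m$ for $m=j(i)$.
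- If $i<n$, it ramps to zero over $I^{\rm a}_{i^+,j(i)}$.

For $1\le i\le n$, put $\beta_i=\sigma[I_i^2]-\sigma[I_{i+1}^4]$. Define $\gamma_0,\ldots,\gamma_n$, all vanishing at $z=0$, by
$$
\gamma_0'=2(1-\sigma[I_1^3]),\qquad \gamma_i'=2(\sigma[I_i^3]-\sigma[I_{i+1}^3]).
$$
For $i\ge1$, the function $\gamma_i$ rises from $0$ to $2$, and $\beta_i=1$ wherever $\gamma_i'>0$.

Let $\mu_i=2(i\bmod Q^{j(i)+1})$. A geometric sum gives $\mu_i=2+\sum_{k:k^+=i}\mu_k$. Put $\omega_i=\sigma[I^{\rm d}_{i^+,j(i)}]$ for $i<n$, and $\omega_n=0$. The *depth* of stage $i$ is
$$
D_i=\gamma_i+\sum_{k:k^+=i}\mu_k\omega_k-\mu_i\omega_i.
$$
Stage $i$ collects all of its depth before handing it to $i^+$. Hence $D_i\ge0$ and $\sum_iD_i\le2n$. Since depth is handed only to larger indices,
$$
\sum_{1\le k\le i}D_k'\le\sum_{1\le k\le i}\gamma_k',
\quad\text{with equality if }z\le i+\tfrac54.\tag{9}
$$

Call stage $i$ *active* if $i+\frac1{16}<z<i+\frac32Q^{j(i)}$, with no upper limit for $i=n$. An active stage has $a_i\ge b_{-1}$. For an inactive stage, $D_i$ and $\beta_i$ vanish with all derivatives.

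**Step 2: Separation of amplitudes.** We claim that every active stage satisfies
$$
\sum_{k>i}a_k\le a_i/32.\tag{10}
$$
When $a_k(z)>0$, define the *rank* of $k$ as the largest $m\in\{0,\ldots,j(k)\}$ with $z>k+Q^m/2$, or $-1$ if there is none.

Among stages of rank $m$, at most two have $j(k)=m$, and their amplitudes are at most $b_m$. At most one has $j(k)>m$, and its amplitude is at most $100b_m$. Thus the ranks below $m$ contribute at most $102\sum_{l<m}b_l\le b_m/32$.

If $z<i+3/4$, the sum in (10) is zero. Otherwise, let $m\le j(i)$ be the largest level with $z\ge i+\frac34Q^m$.

- If $m<j(i)$, then $a_i\ge100b_m$, and every contributing $k>i$ has $j(k)\le m$. The sum is at most $2b_m+b_m/32$.
- If $m=j(i)$, then $a_i=b_m$, and every contributing $k>i$ has rank below $m$. The sum is at most $b_m/32$.

This proves (10).

**Step 3: Definition.** Set $v_1=v_{n+1}=0$ and $a_{n+1}=0$. Define the centers $x_i(z)=\sum_{k\le i}a_k(z)v_k$. For an active stage, put
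$$
\zeta_i=\frac{x-x_i}{a_i},\qquad \lambda_i=\frac{a_{i+1}}{a_i},\qquad
q_i=\tfrac12\|\zeta_i\|^2-\lambda_i\langle\zeta_i,v_{i+1}\rangle-1.
$$
Let $\mathcal B_i$ be the set where $i$ is active and $\|\zeta_i\|<1/4$.

Fix a smooth radial cutoff $\alpha$ that is nonincreasing in $\|\zeta\|$, equals one for $\|\zeta\|\le1/8$, and vanishes for $\|\zeta\|\ge1/4$. For small universal constants $\nu,\nu'>0$, chosen below, set
$$
V_i=\alpha(\zeta_i)(-D_i+\nu\beta_iq_i),\qquad
f^\circ=z-\gamma_0+\sum_iV_i,\qquad
f=f^\circ+\nu'\sqrt{1+\|x\|^2}.
$$
We take $V_i=0$ when $i$ is inactive. Finally, define
$$
\psi_{i+1}=-\nu\beta_i\alpha(\zeta_i)\lambda_i\zeta_i,\qquad
V_i^0=V_i-\langle v_{i+1},\psi_{i+1}\rangle,
$$
and let $f_{\rm bg}$ collect the remaining terms. Properties (i) and (ii) follow from these definitions.

Assume from now on that all $\|v_i\|\le2$. If $u\in\mathcal B_i$ and $k<i$ is active, then (10) gives $\|x-x_k\|\le\frac94a_k/32<a_k/8$. Thus $\alpha(\zeta_k)=1$ near $u$.

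Let $i$ be the largest index with $u\in\mathcal B_i$. Up to terms that vanish at $u$ with all derivatives,
$$
f^\circ=z-\gamma_0-\sum_{k<i}D_k+\nu\beta_{i-1}q_{i-1}+V_i,\tag{11}
$$
where $\beta_0=0$. If no such index exists, only $z-\gamma_0$ remains.

**Step 4: Regularity.** At each $z$ and each level $m$, at most two amplitudes and one handover vary. It follows that
$$
\sum_k(|a_k'|+|a_k''|+|D_k''|)\le C,\qquad
\sum_k|D_k'|\le CJ,\qquad |D_i'|\le C.
$$
For an active stage, let $t=\min\{\max\{1,z-i\},Q^{j(i)}\}$. Then
$$
D_i\le Ct,\qquad a_i\ge c\max\{t/J,\sqrt t\},\qquad \sum_{k\le i}|a_k''|\le C/t.
$$
The first bound holds because only handovers with $Q^m\le4t$ have reached stage $i$. The second follows from the last completed amplitude ramp. For the third, a ramp of a stage $k\le i$ that is running at level $m$ has $Q^m\ge t/2$ and second derivative $O(Q^{-m})$.

On $\mathcal B_i$, we consequently have
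$$
\|\nabla\zeta_i\|\le C/a_i,\qquad \|\nabla^2\zeta_i\|\le C\big(a_i^{-2}+(a_it)^{-1}\big).
$$
Hence $D_i\alpha(\zeta_i)$ has gradient $O(J)$ and Hessian $O(1)$.

Where $\beta_i\ne0$, we have $b_{-1}\le a_i\le200$. The terms $\nu\beta_i\alpha(\zeta_i)q_i$ and $\psi_{i+1}$ therefore have first and second derivatives $O(\nu)$. At each $z$, at most two stages have $\beta_i\ne0$. Together with (11), this proves the derivative bounds in (iii).

Also, $f\ge|z|-2n-4$ and $f(0)=\nu'\le1$. This proves the bound on the gap.

**Step 5: Absence of stationary points.** For an active stage, we have $\|\lambda_iv_{i+1}\|\le1/16$, and $q_i<0$ on $\mathcal B_i$. Differentiating $\alpha$ therefore contributes a nonnegative multiple of $\zeta_i$ to $\nabla_xV_i$, and does so only where $\|\zeta_i\|\ge1/8$. It follows that
$$
\langle\nabla_xV_i,x-x_{i+1}\rangle\ge\nu\beta_i\alpha(\zeta_i)\frac{\|x-x_{i+1}\|^2}{a_i^2}.\tag{12}
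$$

First let $z\ge1+\frac3{16}$, so that $\gamma_0'=0$, and let $u\notin\mathcal B_n$. If $u$ belongs to no $\mathcal B_i$, then $\partial_zf^\circ=1$. Otherwise, take the largest $i<n$ with $u\in\mathcal B_i$.

The direction $X=(1,x_i'+a_i'\zeta_i)$ has norm at most $C$ and keeps $\zeta_i$ constant. Choose $\nu$ so small that the terms containing $\nu$ in (11) contribute at most $1/4$ in absolute value to the directional derivative $Xf^\circ$. Among $k<i$, only $k=i-1$ can have $\gamma_k'>0$. Applying (9) to $i-1$ and $i$ gives
$$
Xf^\circ\ge\tfrac34-\gamma_{i-1}'-\alpha(\zeta_i)\gamma_i'.\tag{13}
$$
The equality case of (9) gives
$$
Xf^\circ\le-\tfrac34\quad\text{if }\alpha(\zeta_i)=1\text{ and }\gamma_{i-1}'+\gamma_i'=2.\tag{14}
$$
There are three cases.

1. *Suppose that $\gamma_{i-1}'>0$.* Then $z<i+\frac3{16}$, $\beta_{i-1}=1$, $x_{i+1}=x_i$, and $\gamma_{i-1}'+\gamma_i'=2$. If $\|\zeta_i\|\le1/8$, use (14). Otherwise, adding (12) for $i-1$ and $i$ gives $\|\nabla_xf^\circ\|\ge\nu b_{-1}/(8\cdot200^2)$.

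2. *Suppose that $\gamma_{i-1}'=0$ and $\alpha(\zeta_i)\gamma_i'\le1/2$.* Then (13) gives $Xf^\circ\ge1/4$.

3. *Suppose that $\gamma_{i-1}'=0$ and $\alpha(\zeta_i)\gamma_i'>1/2$.* Then $\beta_i=1$ and $\alpha(\zeta_i)>1/4$. If $\beta_{i-1}\ne0$, then $x_{i+1}=x_i$. Thus (12) gives
$$
\|\nabla_xf^\circ\|\ge\nu\|x-x_{i+1}\|/(4\cdot200^2).
$$
This suffices unless $\|x-x_{i+1}\|<b_{-1}/16$. In that event, $\|\zeta_i\|\le1/8$. Moreover, stage $i+1$ is not yet active, since otherwise $u\in\mathcal B_{i+1}$. Hence $\gamma_i'=2$, and (14) applies.

In every case, $\|\nabla f^\circ\|\ge c'$ for a universal $c'\in(0,1]$. Taking $\nu'=c'/2$ gives $\|\nabla f\|\ge c'/2$.

It remains to treat the start. For $z\le1+\frac1{16}$, we have $\partial_zf=-1$. For $1+\frac1{16}<z<1+\frac3{16}$, only stage 1 is active, $a_1=b_{-1}$, and $x_1=x_2=0$. If $\|x\|\le b_{-1}/8$, then $\partial_zf\le-3/4$. Otherwise, (12) gives
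$$
\|\nabla_xf\|\ge\nu'\|x\|/\sqrt{1+\|x\|^2}\ge c.
$$
This proves (iv). ∎

### E. Proof of Theorem 3

*The random plant.* Let $d=p-1$, $\theta=1$, and $\kappa=\max\{e,c_2\Gamma\}$, where $c_2\le1$ is a small universal constant. Draw independent filters $\phi^2,\ldots,\phi^n$ from Lemma 2, with sums $v_2,\ldots,v_n$. Using Lemma 3, define
$$
y_k=\sum_{t\ge0}\Big[(1-\rho)\rho^tf_0(u_{k-t})+\sum_{i=2}^n\langle\phi_t^i,\psi_i(u_{k-t})\rangle\Big].\tag{15}
$$
Take $\Phi(u,y)=y$ and $\hat H_k=\nabla f_0(u_k)$. The steady-state objective is $f$.

Call a realization *good* if every filter satisfies Lemma 2(a) and every $\|v_i\|\le2$. This has probability at least $1-n(e^{-3d}+e^{-d/2})$. For a good realization and a universal $C_2$, Assumption 1 holds with constants $C_2(J+\kappa)$ and $C_2\kappa$. Moreover,
$$
\|\nabla^2f\|\le C_2,\qquad \|\nabla f-\nabla f_0\|\le C_2,\qquad \|\nabla f\|\le C_2J.\tag{16}
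$$

*Scaling.* Put $\epsilon_1=2\epsilon/c_1$ and $L_1=L/(eC_2)$. Replace $\mathcal G(\mathbf u)$ by
$$
(\epsilon_1^2/L_1)\,\mathcal G(L_1\mathbf u/\epsilon_1),
$$
and scale the model accordingly. First derivatives are multiplied by $\epsilon_1$, and second derivatives by $L_1$.

Choose $n$ as the largest power of $Q$ with $7n\epsilon_1^2/L_1\le\Delta$. For $N\ge C$, we have $n\ge Q$, $n=\Theta(N)$, and $J=O(\ln N)$. Choose $c_2$ small enough and then the constant $C$ in the theorem large enough. We obtain
$$
\epsilon_1C_2(J+\kappa)\le M/2,\qquad L_1C_2\kappa\le\Lambda,\qquad \epsilon_1C_2\le\bar\epsilon.
$$
Thus every good realization satisfies Assumptions 1–3. By Lemma 3(iv), its $\epsilon$-stationary points lie in the scaled copy of $\mathcal B_n$.

If $\bar\epsilon\ge C\epsilon\ln N$, the last bound in (16) shows that the zero model is also admissible. To obtain a prescribed constant model $\hat H$, add $\sum_t(1-\rho)\rho^t\hat H^\top u_{k-t}$ to the output and use $\Phi=y-\hat H^\top u$. This known term changes neither the objective nor the information available. It therefore suffices to analyze (15), which we do in the unscaled variables.

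*The time spent in each stage.* Set
$$
T_{\rm s}=\lfloor d\tau\ln\kappa/4\rfloor,\qquad T=(n-1)T_{\rm s},\qquad u_T=\hat u.
$$
Let $T_i$ be the first $k\le T$ with $u_k\in\bigcup_{l\ge i}\mathcal B_l$, or infinity if there is none. If $\hat u\in\mathcal B_n$, then for some $i<n$,
$$
T_{i+1}\le T\quad\text{and}\quad T_{i+1}-T_i\le T_{\rm s}.\tag{17}
$$

Fix $i$. Form a truncated plant and model by deleting $V_l^0$ for $l>i$ and $\psi_l$ for $l>i+1$. Run the controller on them with the same seed. By Lemma 3(i), the two runs have identical inputs up to and including time $T_{i+1}$. On the event (17), one of the following therefore occurs in the truncated run, for some $k\le T$.

1. *The input $u_k$ lies in $\mathcal B_l$ for some $l\ge i+2$.* The vector $v_l$ is independent of the truncated run and of all earlier vectors.

2. *The input $u_k$ lies in $\mathcal B_{i+1}$, and at most $T_{\rm s}$ outputs have been observed since $\psi_{i+1}$ first took a nonzero value.* The count follows because $\psi_{i+1}$ vanishes outside $\mathcal B_i$. Condition on the seed and on $\phi^2,\ldots,\phi^i$. The truncated model and the map $\psi_{i+1}$ are then known. Each output is a known quantity plus the output of $\phi^{i+1}$, driven from rest by the inputs $\psi_{i+1}(u_j)$. By Lemma 2(b), the conditional covariance of $v_{i+1}$ has at least $d/2$ eigenvalues of size at least $1/(2d)$.

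In both cases, Lemma 3(ii) requires the relevant Gaussian vector to lie in a given ball of radius $1/4$. By Lemma 1(b) with $\lambda=1/4$, this has probability at most
$$
(e^{3/4}/4)^{d/4}\le e^{-d/7}.
$$
A union bound over $i$, $l$, and $k$ gives
$$
\Pr(\hat u\in\mathcal B_n)\le n^2(T+1)e^{-d/7}.
$$

Under the assumed lower bound on $p$, this is less than $1/4$, while good realizations have probability at least $1/2$. A controller that succeeds with probability $1/2$ on every admissible problem would give $\Pr(\hat u\in\mathcal B_n)\ge1/4$, a contradiction. Hence
$$
T^*>(n-1)T_{\rm s}\ge c\,p\tau N\ln(e\Gamma).\qquad∎
$$

### F. Proof of Theorem 4

*Upper bound.* Apply zero once to read $y_{\rm off}$. Then apply $e_1,\ldots,e_p$ in turn, each for $W=\lceil\tau\ln(2M/\epsilon)\rceil$ steps. The plant is linear and starts at rest, so (6) holds with $\mathcal R=0$. Thus $\|D_W-H\|\le2M\rho^W\le\epsilon$. Return $\hat u=-D_W$.

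*Lower bound.* Let $\kappa=\theta M/(640\epsilon)$. There is nothing to prove unless $\kappa>1$. Take the filter of Lemma 2 with $d=p$, and set
$$
y_{\rm off}=0,\qquad G_t=(1-\rho)\rho^t\hat H+\frac{8\epsilon}{\sqrt\theta}\phi_t.
$$
By Lemma 2(a), this plant is admissible with probability at least $1-e^{-3}$.

Suppose that $T\le\frac{1-\theta}{1+\theta}p\tau\ln\kappa$. By Lemma 2(b), the conditional covariance of $H$ has at least $\theta p$ eigenvalues of size at least $32\epsilon^2/(\theta p)$. Lemma 1(b) with $\lambda=1/32$ gives
$$
\Pr(\|\hat u+H\|\le\epsilon)\le\sqrt{e/32}<0.3.
$$
A controller that succeeds on the class would have probability at least $(1-e^{-3})/2>0.47$. This proves the lower bound.

For the asymptotic statement, take $\theta=\max\{1/\ln(M/\epsilon),(32\epsilon/\bar\epsilon)^2\}$. ∎
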